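# The Cost of the Random-Walk Metropolis Algorithm on Singular Ridged Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Random-Walk Metropolis algorithm for densities proportional to $e^{-V/\varepsilon^2}$, where $V$ is real-analytic. No non-degeneracy is assumed, so the ridge on which the mass concentrates may branch, pinch or change dimension. When $V$ has connected sublevel sets, we determine the spectral gap by a shortest-path formula, up to logarithmic factors and uniformly in $\varepsilon$ and the step-size. Nearly shortest paths consist of a bounded number of single jumps and diffusive stretches. We deduce that, for every analytic $V$, the optimally tuned algorithm has a definite polynomial cost, for both fixed and position-dependent step-sizes. The conclusions differ from those known for flat ridges. One singular point can make a vanishing acceptance rate optimal in any codimension, and a Gaussian mixture with one superfluous component costs $N^{5/4}$ iterations at sample size $N$.

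## 1. Introduction

The theory of optimal scaling asks how the step-size of a Metropolis algorithm should be chosen as the target becomes harder, and what the tuned algorithm costs. Most of it concerns growing dimension, where it gives the acceptance rate $0.234$ for Random-Walk Metropolis (RWM) [19].

Beskos, Roberts, Thiery and Pillai [5] considered instead a target of fixed dimension that concentrates within distance $\varepsilon$ of a linear subspace of codimension $n_y$. They obtained a diffusion limit on the time-scale $\varepsilon^{-2}$ for steps of size $\varepsilon$, and a jump-process limit on the time-scale $\varepsilon^{-n_y}$ for steps of size one. Large, rarely accepted steps are thus preferable when $n_y=1$, and small steps when $n_y\ge3$.

Their motivation was non-identifiability. In many non-identifiable models, however, the set of best-fitting parameters is not a manifold [25].

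- In an overfitted mixture, a spare component can be emptied or merged with another. The two possibilities give intersecting ridges of different thickness [7, 20].
- In reduced-rank regression and neural networks, the ridge is singular where a rank drops or a unit becomes inactive.
- In an inverse problem $y=\Phi(x)+\text{noise}$, the ridge $\Phi^{-1}(y)$ can pinch where $D\Phi$ loses rank.

The algorithm may have to cross parts of such a ridge that carry almost no mass. Stationary averages, such as the acceptance rate, do not see these parts. This paper treats arbitrary analytic ridges and proves the following.

i. The relaxation time equals, up to logarithms, the largest value of a local mass times a squared shortest-path distance (Theorem 1). This holds uniformly over step-sizes, including those for which almost every proposal is rejected.

ii. Nearly shortest paths need only a bounded number of jumps and diffusive stretches (Theorem 2). In this sense the two mechanisms found in [5] generate the general case.

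iii. Every analytic model has an optimal cost exponent and an optimal step-size exponent. The optimum over all position-dependent step-sizes also has an exponent, and a log-uniform random step attains it without tuning (Theorem 3).

iv. For the population posterior of a Gaussian location mixture with one superfluous component, the optimal cost from a warm start is $N^{5/4+o(1)}$ (Theorem 4). The flat theory would suggest $N$.

v. In any codimension, one conical point can make steps of size one optimal. Keeping the acceptance rate away from zero can then lose an arbitrarily large power of $\varepsilon$ (Proposition 3).

Earlier work on concentrating targets deals with points and linear ridges [21], or constructs other samplers for smooth ridges [2]. For singular models, Nagata and Mototake [17] compute the average acceptance rate of large steps, but not a rate of convergence. The bounds of [1] take an isoperimetric profile as input and are designed for steps that are often accepted. For the Langevin diffusion, [3] and [24] study transitions between wells under structural conditions on the saddles. We know of no published two-sided estimate for RWM on a general singular ridge.

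Our main geometric tool is Mostowski's Lipschitz stratification [15, 18], in the uniform version of Halupczok and Yin [10]. We use it to spread one path into a family of paths with little congestion, in the tradition of canonical paths [8, 11]. The converse bound uses Bourgain's embedding [6], as in [13]. The formula resembles Muckenhoupt's one-dimensional criterion [16], and Theorem 2 is a weighted, non-local analogue of a theorem of Kurdyka and Orro on geodesic distance [12].

Section 2 gives the setting and Section 3 the main results, which are proved in Sections 4 and 5. Section 6 treats the two examples and Section 7 lists open questions. Two geometric propositions are proved in the Appendix.

## 2. Random-Walk Metropolis on a Singular Ridge

Throughout, *subanalytic* means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$.

**Assumption 1.** The state space $Q\subset\mathbb R^n$ is a compact convex polytope with non-empty interior. The function $V:Q\to\mathbb R$ is Lipschitz and subanalytic, and $\min V=0$.

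After subtracting the minimum, this covers every function that is analytic in a neighbourhood of $Q$. Put
$$U=V/\varepsilon^2,\qquad Z=\int_Qe^{-U},\qquad \pi_\varepsilon(dx)=Z^{-1}e^{-U(x)}dx .$$

Let $\varphi_h$ be the density of $\mathrm N(0,h^2I_n)$. Given $I=[h_-,h_+]\subset(0,1]$, let $\varphi_I$ be the average of $\varphi_h$ when $h\in I$ has uniformly distributed logarithm. The case $I=\{h\}$ is the usual fixed step-size. From $x$, the algorithm proposes $y\sim\varphi_I(\cdot-x)$. It rejects if $y\notin Q$, and otherwise accepts with probability $1\wedge e^{U(x)-U(y)}$.

Define
$$\mathcal E_I(f)=\tfrac12\iint_{Q^2}(f(x)-f(y))^2e^{-(U(x)\vee U(y))}\varphi_I(x-y)\,dx\,dy,\qquad 
\mathcal V(f)=\inf_{\bar f\in\mathbb R}\int_Q(f-\bar f)^2e^{-U}.$$
The relaxation time, or inverse spectral gap, is
$$T_{\rm rel}(\varepsilon,I)=\sup_f\ \mathcal V(f)/\mathcal E_I(f).$$
The transition operator is positive semi-definite [4, Lemma 3.1], so $T_{\rm rel}$ governs convergence in $L^2(\pi_\varepsilon)$. A prior density bounded away from zero and infinity would change $T_{\rm rel}$ only by a bounded factor.

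**Assumption 2.** Either every set $\{V\le v\}$ is connected, or $h_+=1$.

This excludes only the situation in which small steps face an energy barrier.

### 2.1. Local Widths

The next proposition replaces the splitting into tangent and normal directions. It is proved in Appendix A.1.

**Proposition 1.** *Let $K\subset Q$ be a compact convex set of dimension $k\ge1$. Let $u_1,\dots,u_p$ be uniformly bounded, uniformly Lipschitz functions on $K$. Suppose that these data depend subanalytically on a parameter.*

*Then there are uniformly bounded compact sets $\emptyset\ne X^0\subset\dots\subset X^{k-1}\subset K\times\mathbb R$, with $\dim X^j\le j$ and depending subanalytically on the parameter, and vector fields $\xi_{l,i}$ on $K$, for $0\le l<k$ and $1\le i\le n+1$, with the following properties. Put $d_j(x)=\operatorname{dist}((x,0),X^j)$.*

*(a) The field $\xi_{l,i}$ is $C$-Lipschitz, $|\xi_{l,i}|\le Cd_l$, and its flow $\phi_s$ maps $K$ onto $K$.*

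*(b) If $F$ is one of the functions $u_i$ or $d_j$, and $|s|\le1$, then $|F(\phi_sx)-F(x)|\le C|s|\,|F(x)|$.*

*(c) For every $x\in K$, every $j<k$ and every linear subspace $E$ of dimension at most $j$, some field with $l\ge j$ satisfies $\operatorname{dist}(\xi_{l,i}(x),E)\ge c\,d_j(x)$.*

*The constants $c,C>0$ do not depend on the parameter.*

Apply this with $K=Q$ and the single function $V-v$, where $v\in[0,\max V]$ is the parameter. We call $d_0\ge\dots\ge d_{n-1}$ the *widths at height $v$*. Informally, $x$ lies in a box with sides $d_0(x),\dots,d_{n-1}(x)$, across which the geometry of $V-v$ does not change. Set
$$W_r(x)=\prod_{j=0}^{n-1}(d_j(x)+r).$$

### 2.2. Notation

We write
$$\delta=\varepsilon^2h_-^2,\qquad L=\log(1/\delta),\qquad M=L^2,\qquad \eta=L^{-3}.$$
Constants $c,C$ depend only on $Q$, $V$ and the fixed choice of widths, and $\varepsilon$ is always small enough. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The relation $A\preceq B$ means $A\le L^CB$.

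The following estimate says that there are only polylogarithmically many boxes. It is proved in Appendix A.2.

**Proposition 2.** *Uniformly in the height, in $x\in Q$ and in $\delta\le r\le L$,*
$$\int_{Q\cap B(x,r)}\frac{dy}{W_\delta(y)}\preceq\frac{r^n}{W_r(x)} .$$
*In particular, $\int_Q1/W_\delta\preceq1$.*

## 3. Spectral Gap

Fix a level $t\in[0,\max U]$ and use the widths at height $\varepsilon^2t$. Define the mass of a point and the length of an edge by
$$m_t(x)=W_\delta(x)e^{-U(x)},\qquad 
\ell_h(x,y)^2=\frac{\exp\{U(x)\vee U(y)+|x-y|^2/2h^2\}}{b_h(x)\,b_h(y)},\qquad b_h=\frac{W_\delta}{\sqrt{W_h}} .\tag{1}$$

A *path* from $x$ to $y$ is a sequence $x=x_0,\dots,x_p=y$ in $Q$, with $p\ge1$, whose edges carry labels $h_i\in I$. Its length is $\sum_i\ell_{h_i}(x_{i-1},x_i)$. Let $D_t(x,y)$ be the infimum of these lengths.

Call $(t,x,y)$ *admissible* if $|U(x)\vee U(y)-t|\le M$, and put
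$$\mathcal T(\varepsilon,I)=\sup_{(t,x,y)\text{ admissible}}\ \big(m_t(x)\wedge m_t(y)\big)\,D_t(x,y)^2 .\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, there are $C$ and $\varepsilon_0>0$, independent of $I$, such that for all $\varepsilon\le\varepsilon_0$,*
$$L^{-C}\,\mathcal T(\varepsilon,I)\ \le\ T_{\rm rel}(\varepsilon,I)\ \le\ L^{C}\,\mathcal T(\varepsilon,I).$$

The level $t=0$ describes motion along the ridge. The other levels describe descent towards it.

**Remark 1.** To read (2) on a flat ridge, take a typical point, where $n_y$ widths are of order $\varepsilon$ and the rest are of order one. For $h\ge\varepsilon$, its mass is of order $\varepsilon^{n_y}$, and an edge of Euclidean length $h$ has $\ell_h^2\asymp h^{n_y}\varepsilon^{-2n_y}$. Crossing the ridge takes $1/h$ edges. The product in (2) is then $h^{-2}(h/\varepsilon)^{n_y}$, which gives the two time-scales of [5] at $h=\varepsilon$ and $h=1$.

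### 3.1. Jumps and Diffusive Stretches

The cost of diffusing a distance $r$ in surroundings like those of $z$ is
$$\sigma(z,r)=\min_{h\in I}\,(1+r/h)\,\ell_h(z,z).$$
We allow two kinds of move from $x$ to $y$.

- A *jump* is a single edge, and costs its length.
- A *slide* of cost $\tau$ is available if, for some $q\in Q$, the points $x$ and $y$ lie in one connected component of $\{z\in Q:\sigma(z,|z-q|)\le\tau\}$.

Let $D_t^J(x,y)$ be the infimum of the total cost over sequences of at least one and at most $J$ moves.

**Theorem 2.** *Under Assumptions 1 and 2, there is an integer $J$, independent of $\varepsilon$ and $I$, such that*
$$D_t(x,y)\preceq D^J_t(x,y)\preceq D_t(x,y)$$
*for all admissible $(t,x,y)$.*

### 3.2. Optimal Scaling

A *step-size rule* is a Metropolis–Hastings algorithm with proposal density $q(x,y)=\int\varphi_h(y-x)\,\nu_x(dh)$. The kernel $\nu$ is arbitrary and may depend on $V$ and $\varepsilon$. This includes the position-dependent step-sizes of [5].

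**Theorem 3.** *Let Assumption 1 hold.*

*(a) If the sublevel sets of $V$ are connected, there is a piecewise analytic function $\gamma:[0,\infty)\to[0,\infty)$ such that, for every $a\ge0$,*
$$T_{\rm rel}(\varepsilon,\{\varepsilon^a\})=\varepsilon^{-\gamma(a)+o(1)}.$$

*(b) For every $V$ there are numbers $\gamma_\star$ and $a_\star$ such that*
$$\inf_{0<h\le1}T_{\rm rel}(\varepsilon,\{h\})=\varepsilon^{-\gamma_\star+o(1)}.$$
*The infimum is attained, up to a power of $\log(1/\varepsilon)$, by a step-size $\varepsilon^{a_\star+o(1)}$. If some sublevel set is disconnected, $h=1$ is such a step-size.*

*(c) For every $V$, the infimum of the relaxation time over all step-size rules is $\varepsilon^{-\gamma_{\star\star}+o(1)}$ for some $\gamma_{\star\star}\le\gamma_\star$. The choice $I=[\varepsilon^2,1]$ attains it up to a factor $C\log(1/\varepsilon)$.*

The last assertion is an elementary comparison. For other robustness properties of randomized step-sizes, see [9].

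## 4. Proof of the Spectral Gap Formula

For the upper bound on $T_{\rm rel}$, we deform a nearly shortest path by random flows from Proposition 1. The deformed edges spread out enough to be controlled by $\mathcal E_I$. For the lower bound, we use $D_t$-distances to random sets as test functions. We omit the level $t$ from the notation when it is fixed.

### 4.1. Truncated Lengths

Note that $e^{-CL}\le b_h\lesssim1$. Moving an endpoint by $O(\delta)$ changes $\ell_h$, and hence $D$, by a bounded factor.

Assumption 2 is used only through the following property.

> **(P)** Any $x,y\in Q$ are joined by a path with at most $e^{CL}$ edges, with $|x_i-x_{i-1}|\lesssim h_i$ and $U(x_i)\le U(x)\vee U(y)+C$.

If $h_+=1$, one edge suffices. Otherwise, use a $\delta$-net of the connected set $\{U\le U(x)\vee U(y)\}$. Considering also the first and last edge of an arbitrary path, we get
$$e^{U(x)\vee U(y)}\lesssim D(x,y)^2\le e^{U(x)\vee U(y)+CL}.\tag{3}$$

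Let $\tilde U$ be $U$ truncated to $[t-3M,t+3M]$. Define $\tilde\ell_h$ by (1), with $\tilde U$ in place of $U$ and with $|x-y|^2/2h^2$ replaced by its minimum with $6M$. Define $\tilde D$ and $\tilde\sigma$ accordingly.

Call an edge *regular* if $U(x)\vee U(y)<t+3M$ and $|x-y|^2/2h^2<6M$. Regular edges satisfy $\ell_h\le\tilde\ell_h$. All other edges satisfy
$$\tilde\ell_h^2\gtrsim e^{t+3M}.\tag{4}$$

**Lemma 1.** *If $|U(x)\vee U(y)-t|\le2M$, then $\tilde D(x,y)\asymp D(x,y)$. Moreover, $x$ and $y$ are joined by a path of regular edges with $\tilde\ell$-length at most $CD(x,y)$.*

*Proof.* Take a path of length at most $2D(x,y)$. If it has vertices with $U<t-3M$, replace the part between the first and the last of them by a path from (P). The new part has $\tilde\ell$-length at most $e^{(t-3M)/2+CL}$, which is less than $D(x,y)$ by (3). All remaining edges have $\tilde\ell_h\le\ell_h$. Hence $\tilde D\le3D$.

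By (3) and (4), a path of $\tilde\ell$-length at most $2\tilde D(x,y)$ has only regular edges. Hence $D\le2\tilde D$. ∎

**Lemma 2.** *A path of $\tilde\ell$-length at most $\tau$ and Euclidean length $r$ has a vertex $z$ with $\tilde\sigma(z,r)\lesssim\tau$.*

*Proof.* We have $\tilde U(x)\vee\tilde U(y)\ge(\tilde U(x)+\tilde U(y))/2$. So each edge $(x,y)$ with label $h$ has an endpoint $z$ such that
$$(1+|x-y|/h)\,\tilde\ell_h(z,z)\lesssim\tilde\ell_h(x,y).$$
Among these pairs $(z,h)$, choose one that minimises $\tilde\ell_h(z,z)/h$. Summing over the edges gives $r\,\tilde\ell_h(z,z)/h\lesssim\tau$. Its own edge gives $\tilde\ell_h(z,z)\lesssim\tau$. ∎

### 4.2. Random Deformations

Index the fields by $\alpha=(l,i)$ and write $d_\alpha=d_l$. For $\lambda\in[-\eta,\eta]^{n(n+1)}$, let $g_\lambda$ be the composition of the flows of the $\xi_\alpha$ for times $\lambda_\alpha$. The order matters: fields with larger $l$ act first.

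The map $g_\lambda$ is a bijection of $Q$, and $g_\lambda-\mathrm{Id}$ is $C\eta$-Lipschitz. By Proposition 1(b),
$$d_j(g_\lambda x)\asymp d_j(x),\qquad |U(g_\lambda x)-U(x)|\lesssim\eta\,|U(x)-t| .\tag{5}$$
Since $\eta M\le1$, it follows that for all $x,y$,
$$\tilde\ell_h(g_\lambda x,g_\lambda y)\asymp\tilde\ell_h(x,y).\tag{6}$$

We also have
$$g_{\lambda'}(x)-g_\lambda(x)=\sum_\alpha(\lambda'_\alpha-\lambda_\alpha)\,\{\xi_\alpha(x)+O(\eta\,d_\alpha(x))\}.\tag{7}$$
To see this, change one coordinate at a time. The flows up to and including that of $\xi_\alpha$ move $x$ by $O(\eta d_\alpha(x))$, because of the chosen order. Along its trajectory the field $\xi_\alpha$ therefore equals $\xi_\alpha(x)+O(\eta d_\alpha(x))$. The later flows differ from the identity by $C\eta$-Lipschitz maps.

Write $Y(\lambda,x)$ for a uniform point of $Q\cap B(g_\lambda x,\delta)$, drawn independently at each use. Let $\mu_x$ be its law when $\lambda$ is uniform.

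To *refresh $\lambda$ at $(x,h)$*, add to each $\lambda_\alpha$ an independent uniform variable on $[-\theta_\alpha,\theta_\alpha]$, where $\theta_\alpha=\eta h/(d_\alpha(x)+h)$, and reflect at $\pm\eta$. This preserves the uniform law of each coordinate. By (7), it moves $g_\lambda(x)$ by $O(\eta h)$.

**Lemma 3.** *(a) If $\lambda$ has independent coordinates with densities at most $1/\eta$, the density of $Y(\lambda,x)$ is $\preceq1/W_\delta(x)$.*

*(b) If $\lambda'$ is obtained by refreshing a fixed $\lambda$ at $(x,h)$, the density of $Y(\lambda',x)$ is $\preceq W_h(x)/(h^nW_\delta(x))$.*

*Proof.* Apply Proposition 1(c) successively to those $j$ with $d_j(x)>0$. This gives indices $\alpha_j$ such that $\xi_{\alpha_j}(x)/d_j(x)$ is bounded and lies at distance at least $c$ from the span of its predecessors. In particular $d_{\alpha_j}(x)\asymp d_j(x)$.

If $\lambda$ and $\lambda'$ differ only in these coordinates, (7) gives
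$$|g_{\lambda'}x-g_\lambda x|\gtrsim\max_j d_j(x)\,|\lambda'_{\alpha_j}-\lambda_{\alpha_j}| .$$
Suppose the coordinates are independent with densities at most $1/\vartheta_\alpha$. Conditioning on the unselected coordinates, we obtain for every $z$
$$\mathbb P(|g_\lambda x-z|\le\delta)\lesssim\prod_j\min\Big\{1,\frac{\delta}{\vartheta_{\alpha_j}d_j(x)}\Big\}.$$
The density of $Y$ at $z$ is at most $C\delta^{-n}$ times this probability. For (a), take $\vartheta_\alpha=\eta$. For (b), take $\vartheta_\alpha=\theta_\alpha$ and use $(d\wedge h)+\delta\asymp h(d+\delta)/(d+h)$. ∎

### 4.3. Upper Bound

Write $\|\cdot\|_x$ for the norm of $L^2(\mu_x)$. Define the energy near level $t$ by
$$\mathcal E^t(f)=\iint_{U(x)\vee U(y)\le t+4M}(f(x)-f(y))^2\,e^{-(U(x)\vee U(y)\vee(t-3M))}\varphi_I(x-y)\,dx\,dy .$$
Summing the weights at a fixed pair $(x,y)$ shows that
$$\sum_{t\in\{0,M/2,M,\dots\}}\mathcal E^t(f)\lesssim\mathcal E_I(f).\tag{8}$$

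**Lemma 4.** *(a) Suppose $x$ and $y$ are joined by a path of regular edges with $\tilde\ell$-length at most $\tau$. Then for every constant $\bar f$,*
$$\|f-\bar f\|_x\le\|f-\bar f\|_y+L^C\tau\,\mathcal E^t(f)^{1/2}.$$

*(b) If $U(z)<t+3M$, then $\|f-\mu_z(f)\|_z\preceq\tilde\sigma(z,d_0(z))\,\mathcal E^t(f)^{1/2}$.*

*Proof.* (a) It suffices to treat one edge $(x,y)$ with label $h$. Let $\lambda$ be uniform and let $\lambda'$ be its refreshment at $(y,h)$. Then $X=Y(\lambda,x)$ and $X'=Y(\lambda',y)$ have laws $\mu_x$ and $\mu_y$.

Since $|x-y|\le4Lh$, we have $W_h(y)\preceq W_h(x)$. By Lemma 3, the joint density of $(X,X')$ is therefore
$$\preceq\frac{W_h(y)}{h^nW_\delta(x)W_\delta(y)}\preceq\frac1{h^nb_h(x)b_h(y)} .$$
Almost surely, (5) gives $U(X)\le\tilde U(x)+C$ and $U(X')\le\tilde U(y)+C$. Also
$$|X-X'|\le(1+C\eta)|x-y|+C\eta h+2\delta,$$
so $|X-X'|^2/2h^2\le|x-y|^2/2h^2+C$.

Finally, $\varphi_h(w)\preceq\varphi_I(w)$ for $|w|\le5Lh$. Indeed, the step-sizes $h'\in I$ with $|\log(h'/h)|\le L^{-2}$ have probability at least $cL^{-3}$, and they satisfy $\varphi_{h'}(w)\asymp\varphi_h(w)$. Together these bounds give
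$$\mathbb E(f(X)-f(X'))^2\preceq\tilde\ell_h(x,y)^2\,\mathcal E^t(f).\tag{9}$$
Minkowski's inequality proves (a).

(b) Fix $h\in I$ and put $p=\lceil1+d_0(z)/h\rceil$. Let $\lambda,\lambda'$ be independent and uniform. For $0\le i\le p$, obtain $\lambda^i$ by independently refreshing $(1-i/p)\lambda+(i/p)\lambda'$ at $(z,h)$. Put $X_i=Y(\lambda^i,z)$.

The points $X_0$ and $X_p$ are independent with law $\mu_z$. Each $\lambda^i$ satisfies the hypothesis of Lemma 3(a), and Lemma 3(b) applies to $X_{i+1}$ conditionally on $(\lambda,\lambda',X_i)$. By (7), $|X_{i+1}-X_i|\le h$. The proof of (9) thus applies to each pair $(X_i,X_{i+1})$, with $\tilde\ell_h(z,z)$ on the right. Sum the $p$ increments in $L^2$ and minimise over $h$. ∎

We next convert bounds on $\|\cdot\|_x$ into integrals. Let
$$S_t=\{t\le U\le t+M/2\},\qquad S_t'=\{t-C\le U\le t+M/2+C\}.$$
If $z\in S_t$ and $|g_\lambda x-z|\le\delta$, then (5) gives $|U(x)-U(z)|\le C$. Changing variables through the bi-Lipschitz map $g_\lambda$, and then using Proposition 2, we get
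$$\int_{S_t}(f-\bar f)^2e^{-U}\lesssim\int_{S'_t}\|f-\bar f\|_x^2\,m_t(x)\,\frac{dx}{W_\delta(x)}\preceq\sup_{x\in S_t'}m_t(x)\,\|f-\bar f\|_x^2 .\tag{10}$$

*The level $t=0$.* Let $y$ maximise $m_0$. At a zero of $V$ the mass is at least $\delta^n$, so $U(y)\le CL$.

By Proposition 1(c), some field has $|\xi_\alpha(y)|\gtrsim d_0(y)$. Following it for time $\eta$ gives a point $y'$ with $|y'-y|\gtrsim\eta d_0(y)$ and $m_0(y')\asymp m_0(y)$. By (2) and Lemma 1, these two points are joined by a regular path of $\tilde\ell$-length at most
$$\tau=C(\mathcal T/m_0(y))^{1/2}.$$

Let $r$ be its Euclidean length and let $z$ be the vertex given by Lemma 2. Then $d_0(z)\le d_0(y)+r\lesssim r/\eta$, so $\tilde\sigma(z,d_0(z))\preceq\tau$. From now on take $\bar f=\mu_z(f)$. The two parts of Lemma 4 give $\|f-\bar f\|_y^2\preceq\tau^2\mathcal E^0(f)$.

For $x\in S_0'$ we have $m_0(x)\le m_0(y)$ and $m_0(x)D_0(x,y)^2\le\mathcal T$. Lemmas 1 and 4 therefore give
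$$m_0(x)\,\|f-\bar f\|_x^2\preceq\mathcal T\,\mathcal E^0(f).\tag{11}$$

*The levels $t\ge M/2$.* Let $y_0$ be a zero of $V$. For $x\in S'_t$ we have $m_t(x)\le Ce^{-t}\le m_t(y_0)$. Hence $m_t(x)D_t(x,y_0)^2\le\mathcal T$.

By (5), the measure $\mu_{y_0}$ built at level $t$ is supported in $\{U\le C\eta t+C\}$. Its density is at most $C\delta^{-n}$. Lemmas 1 and 4 now give
$$m_t(x)\,\|f-\bar f\|_x^2\preceq\mathcal T\,\mathcal E^t(f)+e^{CL-t/2}\int_Q(f-\bar f)^2e^{-U}.\tag{12}$$

Insert (11) and (12) in (10), and sum over $t\in\{0,M/2,\dots\}\cap[0,\max U]$. Because $M=L^2$, the last terms of (12) contribute at most half of $\int_Q(f-\bar f)^2e^{-U}$, and can be absorbed. By (8), $\mathcal V(f)\preceq\mathcal T\,\mathcal E_I(f)$.

### 4.4. Lower Bound

Fix an admissible triple $(t,x,y)$ with $U(y)\le U(x)$. Let $\mathcal N$ be a maximal $c_0\delta$-separated subset of $Q$, where $c_0$ is a small constant. Write $[z]$ for a nearest point of $\mathcal N$ to $z$. Reset to zero on the diagonal, $D$ is a metric on $\mathcal N$.

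We use Bourgain's theorem in the following form [6], [14, Section 15.7]. Every finite metric space $(\mathcal N,D)$ has a random non-empty subset $A$ such that, for all points $p,p'$,
$$\mathbb E\,|D(p,A)-D(p',A)|\ge c\,D(p,p')/\log|\mathcal N|.$$
Here $\log|\mathcal N|\lesssim L$. Put $f(z)=D([z],A)$. Then $|f(z)-f(z')|\lesssim D(z,z')$ for all $z,z'\in Q$.

*The energy of $f$ is small.* Fix $h\in I$. By (3), pairs with $|z-z'|>Lh$ contribute at most $e^{CL-L^2/2}$ to $\mathcal E_{\{h\}}(f)$. For the other pairs use $D\le\ell_h$. Their contribution is at most a constant times
$$\iint_{|z-z'|\le Lh}\frac{dz\,dz'}{h^nb_h(z)b_h(z')}\preceq\int_Q\frac{W_h(z)}{h^nW_\delta(z)}\int_{Q\cap B(z,Lh)}\frac{dz'}{W_\delta(z')}\,dz\preceq1,$$
by two applications of Proposition 2. Thus $\mathcal E_I(f)\preceq1$, and so $\mathcal V(f)\preceq T_{\rm rel}$ for every realisation of $A$.

*The variance of $f$ is large.* Let $\lambda$ be uniform, and put $X=Y(\lambda,x)$ and $X'=Y(\lambda,y)$, independently of $A$. If $c_0$ is small, then $[X]\ne[X']$ with probability at least $1/2$. On that event, (5), (6) and Lemma 1 give $D([X],[X'])\asymp D(x,y)$. Hence
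$$D(x,y)^2\preceq\mathbb E(f(X)-f(X'))^2.\tag{13}$$

By Lemma 3(a) and (5), the density of $X$ with respect to $e^{-U}dz$ is $\preceq1/m(x)$. If $U(y)\ge t-2M$, that of $X'$ is likewise $\preceq1/m(y)$. Otherwise $U(X')\le t-2M+C$, and its density is at most $e^{t-2M+CL}\le1/m(x)$.

In both cases the right side of (13) is $\preceq\mathbb E\,\mathcal V(f)/(m(x)\wedge m(y))$. Therefore $(m(x)\wedge m(y))D(x,y)^2\preceq T_{\rm rel}$. This completes the proof of Theorem 1. ∎

## 5. Proof of the Optimal Scaling Results

In this section *definable* means definable in $\mathbb R_{\rm an,exp}$. This structure is o-minimal, and its functions of one variable are piecewise monotone and analytic [23]. We use the following consequences of cell decomposition and triviality [22].

- In a definable family of sets, the number of connected components is bounded.
- The relation of lying in the same component is definable.
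- Points in one component are joined, within it, by arcs from a fixed definable family.
- Along such arcs, the functions of any definable family are monotone on a bounded number of pieces.

The functions $m,\ell_h,\sigma$ and their truncations are definable jointly in all their arguments and in $(\varepsilon,h_-,h_+,t)$. The function $D$ need not be, since paths have arbitrarily many edges.

### 5.1. Proof of Theorem 2

*From moves to paths.* We show that a slide of cost $\tau$ from $x$ to $y$ implies $D(x,y)\preceq\tau$. If $x=y$, a single loop suffices. Otherwise join $x$ to $y$ by an arc as above inside $\{z:\sigma(z,|z-q|)\le\tau\}$. On this arc $U\le2\log\tau+C$.

Each of the functions
$$U\vee(2\log\tau-M),\qquad\log(d_j+\delta),\qquad\log(|\cdot-q|+\delta)$$
has total variation $O(M)$ along the arc. Cut the arc into $O(M)$ pieces on which each varies by at most one.

Take a point $z$ of a piece, put $r=|z-q|$, and let $h$ attain $\sigma(z,r)$. The piece lies in $B(q,C(r+\delta))$, and its coordinates are monotone on boundedly many subarcs. Its Euclidean length is therefore $O(r+\delta)$. Divide it into $O(1+r/h)$ edges of Euclidean length at most $h$. Each has
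$$\ell_h\lesssim\ell_h(z,z)+\tau e^{CL-M/2}.$$
So each piece costs $O(\tau)$. This proves $D\preceq D^J$ for every $J$.

*From paths to moves.* We prove the following statement by induction on $k$.

> Let $K$ be the intersection of $Q$ with an affine subspace, with $\dim K\le k$. A path in $K$ of $\tilde\ell$-length at most $\tau$ can be replaced by at most $J_k$ moves, each of truncated cost at most $L^{C_k}\tau$.

For $k=0$ a single jump suffices. Let $\dim K=k\ge1$.

Apply Proposition 1 to $K$ and to the restrictions of $V-\varepsilon^2t$ and $d_0,\dots,d_{n-1}$. The parameter consists of the height and the affine subspace. Let $\Sigma\subset K$ be the projection of the resulting set $X^0$. It is non-empty and has bounded cardinality. Put $\rho(z)=\operatorname{dist}(z,\Sigma)$.

For each $z\in K$ we obtain a $C$-Lipschitz field $\xi$ with $|\xi(z)|\gtrsim\rho(z)$. For times $O(\eta)$, its flow changes $\tilde U$ by $O(1)$ and each $b_h$ by a bounded factor.

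**Step 1: parts of the path from which $\Sigma$ is within reach.** Let
$$G=\{z\in K:\tilde\sigma(z,\rho(z))\le\tau/\eta\}=\bigcup_{q\in\Sigma}\{z\in K:\tilde\sigma(z,|z-q|)\le\tau/\eta\}.$$
The sets in this union have boundedly many components in total. Follow the path. Whenever it reaches one of these components, slide directly to its last vertex in that component. Each component is used at most once.

Count the edges that enter and leave these slides as jumps. What remains is a bounded number of subpaths with no vertex in $G$.

**Step 2: the remaining subpaths.** Take one of them, with endpoints $x,y$ and Euclidean length $r$. We may assume $r>0$. Lemma 2 gives a vertex $z$ with $\tilde\sigma(z,r)\lesssim\tau$. Since $z\notin G$,
$$\tau/\eta<\tilde\sigma(z,\rho(z))\le\max\{1,\rho(z)/r\}\,\tilde\sigma(z,r).$$
Hence $\rho(z)\gtrsim r/\eta$. The subpath lies in $B(z,r)$, and on $K\cap B(z,10r)$ the field attached to $z$ satisfies
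$$|\xi-\xi(z)|\lesssim\eta\,|\xi(z)|.\tag{14}$$

Let $H_x$ and $H_y$ be the hyperplanes through $x$ and $y$ orthogonal to $\xi(z)$. By (14), a trajectory from $K\cap B(z,r)$ stays in $B(z,10r)$ for times $|s|\le4r/|\xi(z)|=O(\eta)$. During this interval it crosses each hyperplane exactly once. This defines projections $\Pi_x$ and $\Pi_y$ along the flow.

These projections are $(1+C\eta)$-Lipschitz. Indeed, flow two points for the same time, until the first one lies on the hyperplane. Their distance grows by a factor at most $1+C\eta$. The remaining motion of the second point cancels the component of their difference along $\xi(z)$. By (14), it changes the orthogonal component by at most $C\eta$ times their distance.

Consequently, both projections increase $\tilde\ell_h$ by at most a bounded factor. Apply $\Pi_x$ to the part of the subpath from $x$ to $z$, and $\Pi_y$ to the part from $z$ to $y$. This gives paths from $x$ to $\Pi_xz$ and from $\Pi_yz$ to $y$, of $\tilde\ell$-length $O(\tau)$. They lie in $K\cap H_x$ and $K\cap H_y$, which have dimension less than $k$, so the induction hypothesis applies.

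It remains to join $\Pi_xz$ to $\Pi_yz$. Every point $z'$ of the trajectory between them satisfies
$$\tilde\sigma(z',|z'-z|)\lesssim\tilde\sigma(z,10r)\lesssim\tau.$$
One slide therefore suffices, and the induction is complete.

Now apply the statement, with $K=Q$, to the path given by Lemma 1. The resulting moves have truncated cost $\preceq D(x,y)$. By (3) and (4), their jumps are regular and their slides lie in $\{U<t+3M\}$. Their true costs are thus no larger than their truncated costs. Hence $D^J\preceq D$ with $J=J_n$. ∎

### 5.2. Proof of Theorem 3

Let $\mathcal T^J(\varepsilon,h_-,h_+)$ be given by (2) with $D^J_t$ in place of $D_t$. It is definable, because the number of moves is bounded. Under Assumption 2, Theorems 1 and 2 and the bound (3) give
$$\mathcal T^J\preceq T_{\rm rel}\preceq\mathcal T^J,\qquad 1\le T_{\rm rel}\le e^{CL}.\tag{15}$$

(a) The function $\log\mathcal T^J(\varepsilon,\varepsilon^a,\varepsilon^a)/\log(1/\varepsilon)$ is definable, and bounded as $\varepsilon\to0$. It therefore has a limit $\gamma(a)$. This limit is a definable function of $a$, hence piecewise analytic.

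For (b) and (c) we first dispose of very short steps. Put $r=\varepsilon^2$ and
$$\Gamma(x)=r^{-n}\int_{Q\cap B(x,2r)}(f(x)-f(z))^2dz.$$
If $|x-y|\le r$, averaging over $z\in Q\cap B(x,r)$ gives $(f(x)-f(y))^2\lesssim\Gamma(x)+\Gamma(y)$. Since $U$ varies by $O(1)$ over distance $2r$, we also have $\int\Gamma e^{-U}\lesssim\mathcal E_{\{r\}}(f)$. So, for any reversible kernel, moves shorter than $r$ contribute at most $C\mathcal E_{\{r\}}(f)$ to the Dirichlet form.

(b) For $h\le r\le|w|$ we have $\varphi_h(w)\lesssim\varphi_r(w)$. Hence $\mathcal E_{\{h\}}\lesssim\mathcal E_{\{r\}}$, and it suffices to consider $h\in[r,1]$.

Suppose the sublevel sets are connected. Definable choice gives a definable $h_\star(\varepsilon)\in[r,1]$ that minimises $\mathcal T^J(\varepsilon,h,h)$ within a factor two. The two exponents then exist as in (a).

Suppose instead that $\{V\le v\}$ is disconnected. For some $v'>v$, the set $\{V\le v'\}$ is a disjoint union of compact sets $A,A'$, each meeting $\{V\le v\}$. Let $\beta$ be the smaller of their $e^{-U}$-masses. Then
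$$\beta\gtrsim\varepsilon^{2n}e^{-v/\varepsilon^2},\qquad\mathcal V(1_A)\ge\beta/2,\qquad\mathcal E_{\{h\}}(1_A)\lesssim e^{-v'/\varepsilon^2}+\beta e^{-c/h^2}.$$
So the relaxation time is superpolynomial, uniformly for $h\le1/\log(1/\varepsilon)$. For larger $h$, the bound $\varphi_h\le h^{-n}\varphi_1$ shows that $h=1$ is optimal up to logarithms. Its exponent exists because (15) applies to $I=\{1\}$.

(c) For any step-size rule and $|x-y|\ge r$,
$$e^{-U(x)}q(x,y)\wedge e^{-U(y)}q(y,x)\lesssim\frac{e^{-(U(x)\vee U(y))}}{|x-y|^n}\lesssim\log(1/\varepsilon)\,e^{-(U(x)\vee U(y))}\varphi_{[r,1]}(x-y).$$
Also $\varphi_r\lesssim\log(1/\varepsilon)\,\varphi_{[r,1]}$. The Dirichlet form of the rule therefore satisfies
$$\mathcal E_{\rm rule}\lesssim\log(1/\varepsilon)\,\mathcal E_{[\varepsilon^2,1]}.\tag{16}$$
The interval $[\varepsilon^2,1]$ satisfies Assumption 2 for every $V$, so its exponent exists by (15). ∎

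## 6. Two Singular Ridges

In both examples the boxes behind (2) can be seen directly, so we estimate the Dirichlet form without constructing a stratification. In this section $L=\log(1/\varepsilon)$.

### 6.1. An Overfitted Mixture

Let $f_*=\sum_{i=1}^kp_i^*\varphi_1(\cdot-\theta_i^*)$ be a mixture density on $\mathbb R$, with $k\ge2$ positive weights and distinct locations in $(-R,R)$. We fit $k+1$ components, with uniform priors on the simplex of weights and on $[-R,R]^{k+1}$.

Let $V$ be the Kullback–Leibler divergence of the fitted density $f$ from $f_*$, that is, $V=\int f_*\log(f_*/f)$. With $\varepsilon=N^{-1/2}$, the target $\pi_\varepsilon$ is the population posterior at sample size $N$. Let $t_B$ be the number of iterations needed to reach total variation distance $1/4$ from every initial law $\nu\le B\pi_\varepsilon$.

**Theorem 4.** *Fix a sufficiently large $B$. For the step-size $h=\varepsilon^a$ with $a>0$,*
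$$t_B=\varepsilon^{-\frac12-2a-2k(1-a)_++o(1)}.$$
*The choice $a=1$ gives $t_B=N^{5/4+o(1)}$, and no step-size rule improves this exponent.*

*Proof.* **The ridge.** By identifiability of Gaussian mixtures, the zero set is a finite union of segments of two types.

On an *empty* segment, one component has weight $w=0$ and an arbitrary location $\theta$. Let $z\in\mathbb R^{2k-1}$ be the deviation of the remaining free parameters from their true values. Near the segment, and while $\theta$ stays away from the true locations,
$$V\asymp|z|^2+w^2.\tag{17}$$

On a *split* segment, two components share a true location. Near it, replace their parameters by their total weight, their weighted mean, the proportion $q\in[0,1]$ carried by the first, and the difference $u$ of their locations. Let $z\in\mathbb R^{2k-1}$ be the deviation of the parameters other than $(q,u)$. Then
$$V\asymp|z|^2+\big(q(1-q)u^2\big)^2.\tag{18}$$

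To prove (17) and (18), use
$$\tfrac12\|f-f_*\|_1^2\le V\le\int(f-f_*)^2/\underline f,\qquad \underline f=\min_{|\theta|\le R}\varphi_1(\cdot-\theta),$$
and expand $f-f_*$ in $L^2(1/\underline f)$. The terms linear in $z$ involve the true components and their first derivatives. The additional term is $w\varphi_1(\cdot-\theta)$ in the first case, and $\frac12p_i^*q(1-q)u^2\varphi_1''(\cdot-\theta_i^*)$ in the second. These functions are linearly independent, and the remainders are of smaller order. This is the usual strong identifiability argument [7].

The ridge is connected. The empty component can travel to any true location and exchange roles with the component there, and these exchanges generate all relabellings. From (17) and (18),
$$\operatorname{vol}\{V\le s^2\}\asymp s^{2k-1/2},\qquad Z\asymp\varepsilon^{2k-1/2}.$$

**Upper bound.** A box $\mathsf B\subset\mathbb R^n$ with sides $r_i\lesssim1$ satisfies
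$$\inf_{\bar g}\int_{\mathsf B}(g-\bar g)^2\lesssim h^{-2}\prod_i\Big(1\vee\frac h{r_i}\Big)\iint_{\mathsf B^2,\ |x-y|\le Ch}(g(x)-g(y))^2h^{-n}\,dx\,dy.\tag{19}$$
This follows by cutting the box into cells with sides of order $h\wedge r_i$, and using the Poincaré inequality for a grid of side $O(1/h)$. The estimate is stable under bi-Lipschitz changes of coordinates.

The set $\{V\le s^2\}$ is covered by $O(\log(1/s))$ boxes in the coordinates above, all contained in $\{V\le Cs^2\}$. Along empty segments, take boxes with one side of order one and $2k$ sides of order $s$. Along split segments, take
$$|z|_\infty\le Cs,\qquad0\le q\le\rho,\qquad|u|\le u_0\wedge C\sqrt{s/\rho},$$
for dyadic $\rho\in[s,1]$ and a small fixed $u_0$, together with their images under $q\mapsto1-q$.

These boxes have volume $O(s^{2k-1/2})$. They form a connected graph when two are linked if they overlap in volume at least $cs^{2k}$. For each of them the product in (19) is $O((1\vee h/s)^{2k})$.

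Take $s=A\varepsilon$ with $A$ fixed, and compare the means of $g$ on linked boxes. This gives
$$\inf_{\bar g}\int_{V\le A^2\varepsilon^2}(g-\bar g)^2d\pi_\varepsilon\le T\,\frac{\mathcal E_{\{h\}}(g)}Z,\qquad T=C_AL^C\varepsilon^{-1/2}h^{-2}(1\vee h/\varepsilon)^{2k}.$$
Let $g_j\in[0,B]$ be the density of the chain at time $j$ with respect to $\pi_\varepsilon$. Positivity of the transition operator gives $\mathcal E_{\{h\}}(g_j)/Z\le B/j$. Hence
$$\operatorname{Var}_{\pi_\varepsilon}(g_j)\le TB/j+B^2\pi_\varepsilon(V>A^2\varepsilon^2).$$
By the volume estimate, the last term is small for large $A$, uniformly in $\varepsilon$. Thus $t_B=O(T)$.

**Lower bound.** Take a Lipschitz function $F$ with values in $[0,1]$. Let it equal one near the segments that split $\theta_1^*$, and zero near the other split segments. Both $\{F=0\}$ and $\{F=1\}$ have probability bounded below, and their union has probability $1-o(1)$. Replacing $F$ by $1-F$ if necessary, assume $\pi_\varepsilon(F)\le1/2$.

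Let $h\le L^{-2}$. Pairs with $|x-y|>Lh$ or $U(x)\vee U(y)>L^2$ contribute less than any power of $\varepsilon$ to the energy. All other pairs with $F(x)\ne F(y)$ lie within $CL\varepsilon$ of the empty segments. Therefore
$$\mathcal E_{\{h\}}(F)/Z\preceq\varepsilon^{1/2}h^2(1\wedge\varepsilon/h)^{2k}\le\varepsilon^{5/2}.\tag{20}$$
For $h\ge L^{-2}$,
$$\mathcal E_{\{h\}}(F)/Z\lesssim h^{-n}Z^{-1}\Big(\int e^{-U/2}\Big)^2\preceq\varepsilon^{2k-1/2}\le\varepsilon^{5/2}.$$
By (16), every step-size rule thus has $\mathcal E_{\rm rule}(F)/Z\preceq\varepsilon^{5/2}$.

A stationary reversible chain with Dirichlet form $\mathcal E/Z$ satisfies $\mathbb E(F(X_j)-F(X_0))^2\le2j\mathcal E(F)/Z$. Start the chain from $\pi_\varepsilon(\cdot\mid F=1)$, which is allowed for large $B$. Then $\mathbb EF(X_j)\ge0.9$ for $j\le cZ/\mathcal E(F)$, so it has not mixed by that time. Together with (20), this proves both lower bounds. ∎

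The function $F$ can be chosen invariant under relabelling. The slow quantity is which true component is split, so the extra factor $N^{1/4}$ is not an artefact of label switching.

### 6.2. A Cone

Let $n_y\ge2$ and $p\ge2n_y+2$. On $[-1,1]^{p+n_y}$ consider
$$V(x,y,z)=(|x|^2-y^2)^2+|z|^2,\qquad x\in\mathbb R^p,\quad y\in\mathbb R,\quad z\in\mathbb R^{n_y-1}.$$
Away from the origin, the ridge is a smooth non-degenerate manifold of codimension $n_y$. The sublevel sets are star-shaped, so $\gamma(a)$ exists by Theorem 3.

**Proposition 3.** *For this potential, $\gamma(0)=n_y$ and $\gamma(a)>n_y$ for every $a>0$. Moreover, $\gamma(a)\ge p/2$ for $a\ge1$.*

*Proof.* For any potential, $T_{\rm rel}(\varepsilon,\{1\})\asymp1/Z$. One inequality follows from $e^{-(U(x)\vee U(y))}\ge e^{-U(x)-U(y)}$. The other follows by testing with the indicator of a tiny ball around a zero of $V$. Here $Z\asymp\varepsilon^{n_y}$, so $\gamma(0)=n_y$.

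For $h=\varepsilon^a$, test with $1_{\{y>0\}}$. Up to superpolynomially small terms, only pairs in $S=\{|y|\le Lh,\ V\le L^2\varepsilon^2\}$ contribute to the energy. We have $|S|\preceq\varepsilon^{n_y}h(h+\sqrt\varepsilon)^{p-2}$ and
$$1/T_{\rm rel}\preceq Z^{-1}|S|\,\min\{1,|S|h^{-p-n_y}\}.$$
This gives $\gamma(a)\ge n_y+a(p-n_y-2)$ for $a\le1/2$, and $\gamma(a)\ge a+(p-2)/2$ for $a\ge1/2$. ∎

The $z$-marginal has width $\varepsilon$, so an acceptance rate bounded away from zero requires $a\ge1$. Such tuning costs at least $\varepsilon^{-p/2+o(1)}$, with $p$ arbitrarily large, whereas unit steps cost $\varepsilon^{-n_y}$.

## 7. Conclusions and Future Work

On a flat ridge, the codimension decides how RWM should be tuned. On a general analytic ridge, that role passes to the shortest-path problem (2). The acceptance rate is then an unreliable guide, while a log-uniform step-size is always within a logarithm of the best step-size rule. Several questions remain.

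- Theorem 3 proves that the exponents exist, but gives no procedure for computing them from $V$. Explicit values for reduced-rank regression and neural networks would be dynamical counterparts of the learning coefficients in [25].
- The constants depend on $V$ and on the dimension, and the powers of $L$ are not sharp.
- We have not proved convergence of trajectories. Theorem 2 suggests limits that combine diffusion on parts of the ridge with jumps between them.
- Proposals that use gradients or Hessians are not covered.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

We use the following result.

> **Uniform Lipschitz stratification.** Let $X$ range over a subanalytic family of compact $k$-dimensional subsets of a fixed ball. There are closed sets $X^0\subset\dots\subset X^k=X$, forming subanalytic families, such that each $X^j\setminus X^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Its components are called strata. If $X^0\neq\emptyset$, $j\ge1$, and $A$ is compact with $X^{j-1}\subset A\subset X^j$, then every 1-Lipschitz vector field on $A$ tangent to the strata extends to a $C$-Lipschitz field on $X$ tangent to the strata. The constant $C$ does not depend on the parameter.

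Theorem 1.3.5 of [10] provides stratifications that satisfy Mostowski's inequalities with uniform constants. The extension property is the standard consequence of those inequalities [15], [18, Proposition 1.5]. It is obtained one skeleton at a time, by projecting an arbitrary Lipschitz extension onto the tangent spaces. Its constant depends only on the dimension and on the constants in the inequalities.

Put $u_0=0$. Let $X$ be the union of the graphs $\Gamma_0,\dots,\Gamma_p$ of $u_0,\dots,u_p$, together with one isolated point above $K$, chosen subanalytically. This point belongs to $X^0$.

*Invariant sets.* Let $\Phi_s$ be the flow of a Lipschitz field tangent to the strata. By uniqueness of solutions, the set of times that a trajectory spends in a given stratum is open. Since $X$ is closed, the flow preserves every stratum.

It also preserves every graph $\Gamma_i$. Near a point $q\in X\setminus X^{k-1}$, the set $X$ is a $k$-dimensional $C^1$ manifold contained in a finite union of Lipschitz graphs. Its tangent space has no vertical vector, so $X$ is a single graph near $q$. Every $\Gamma_i$ through $q$ therefore coincides with $X$ near $q$. Hence $\Gamma_i\setminus X^{k-1}$ is a union of strata. It is dense in $\Gamma_i$, which proves the claim.

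*The fields.* For $q\in X^{l+1}\setminus X^l$, let $P_q$ be the orthogonal projection onto the tangent space $T_q$. For a unit vector $w\in T_q$, extend the field that vanishes on $X^l$ and equals $\operatorname{dist}(q,X^l)\,w$ at $q$. Evaluating the extension at another point $q'\in X^{l+1}\setminus X^l$ gives
$$\operatorname{dist}(w,T_{q'})\lesssim|q-q'|/\operatorname{dist}(q,X^l).$$
The two tangent spaces have equal dimension, so the same bound holds for $\|P_q-P_{q'}\|$.

Let $e_1,\dots,e_{n+1}$ be the standard basis. The field $\operatorname{dist}(q,X^l)\,P_qe_i$, set to zero on $X^l$, is thus $C$-Lipschitz on $X^{l+1}$. Extend it to $X$ and call the result $\xi_{l,i}$. Its restriction to $\Gamma_0=K\times\{0\}$ satisfies (a).

*Property (b).* The map $\Phi_s-\mathrm{Id}$ is $C|s|$-Lipschitz and $\Phi_s$ preserves $X^j$. This proves (b) for $d_j$.

For $u=u_i$, write $\Phi_s(x,0)=(\phi_sx,0)$ and $\Phi_s(x,u(x))=(x',u(x'))$. Then
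$$|x'-\phi_sx|+|u(x')-u(x)|\lesssim|s|\,|u(x)|.$$
Since $u$ is Lipschitz, (b) follows.

*Property (c).* Assume $d_j(x)>0$ and fix a small constant $\kappa$. Since $(x,0)\in X^k$, there is a least $l\ge j$ with $d_{l+1}(x)\le\kappa d_l(x)$. Then $d_l(x)\ge\kappa^nd_j(x)$.

Let $q\in X^{l+1}$ be nearest to $(x,0)$, so that $\operatorname{dist}(q,X^l)\ge d_l(x)/2$. The space $T_q$ has dimension $l+1>\dim E$. It therefore contains a unit vector $w$ orthogonal to $E\times\{0\}$. For some $i$,
$$|\langle w,\xi_{l,i}(q)\rangle|\ge\frac{d_l(x)}{2\sqrt{n+1}}.$$
Moving from $q$ to $(x,0)$ changes the field by at most $C\kappa d_l(x)$. For small $\kappa$, this proves (c). ∎

### A.2. Proof of Proposition 2

We use the covering bound for subanalytic families [26, Chapter 5]. For $s'\le s$, the part of $X^j$ in a ball of radius $s$ is covered by $C(s/s')^j$ balls of radius $s'$.

Classify the points $y\in Q\cap B(x,r)$ by the numbers $r_j\in\{\delta,2\delta,4\delta,\dots\}$ for which
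$$r_j\le(d_j(y)\wedge r)+\delta<2r_j,\qquad0\le j<n.$$
There are $O(L^n)$ classes. Put $r_{-1}=2r$, so that $r_{-1}\ge r_0\ge\dots\ge r_{n-1}$.

The part of a class inside a ball of radius $r_{j-1}$ is covered by $C(r_{j-1}/r_j)^j$ balls of radius $r_j$. This is immediate if $r_j\ge r/2$. Otherwise $d_j<2r_j$ on the class, and the covering bound applies. The volume of a class is therefore at most
$$C\,r_{n-1}^n\prod_{j=0}^{n-1}(r_{j-1}/r_j)^j=C\prod_{j=0}^{n-1}r_j .$$

Each $d_j$ is 1-Lipschitz, so on this class $W_\delta(y)\asymp r^{-n}W_r(x)\prod_jr_j$. Each class thus contributes $O(r^n/W_r(x))$ to the integral. The last assertion follows by taking $r=\operatorname{diam}Q$. ∎
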